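# On the Privacy of Structured Networks: A Sharp Worst-Case Threshold for Matching up to Approximate Symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of network de-anonymization mostly assumes that the hidden network is random. Real networks are not, and Pedarsani and Grossglauser conjectured that structure can only help the attacker. We prove a sharp version of this conjecture.

Two graphs are sampled at rate $s$ from a fixed, unknown graph with degrees between $d$ and $D$, where $d\to\infty$ and $\log D=d^{o(1)}$. We assume that two nodes share at most a fraction $p\le1-\varepsilon$ of their neighbors, and that sets of fewer than $\log n$ nodes expand, which is automatic when $d\ge2\log n$. We show that if $s^2d=\omega(\log D/\log d)$ and
$$s^2d\ \ge\ \frac{(2+\varepsilon)\log D}{\log(1/p)-1+p},$$
then a computationally unbounded attacker, with no seeds, recovers the matching up to an approximate automorphism of the hidden graph. These two conditions do not involve the number of nodes $n$. For Erdős–Rényi graphs they coincide with the known thresholds for almost exact recovery, including the constant 2. In this sense random graphs are the hardest case among nearly regular graphs of given degree and overlap that satisfy our assumptions.

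**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]; K.4.1 [Computers and Society]: Privacy

**General Terms:** Theory

**Keywords:** network privacy, graph matching, graph sampling, approximate automorphisms

## 1. INTRODUCTION

Removing names from a social network does not necessarily protect its users. An attacker who holds a second, labeled view of the same population can align the two views and restore the names [13]. A data holder would therefore like to know which properties of a network expose it to this attack.

Pedarsani and Grossglauser [15] turned this question into a model. A hidden *generator* graph is edge-sampled twice, and the attacker must match the two samples. For an Erdős–Rényi generator and a fixed sampling rate, they showed that logarithmic degree suffices. They also noted that social networks look nothing like random graphs, and they conjectured that a random generator is harder to attack than a structured one.

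Read literally, the conjecture fails because of symmetry: no attacker can identify the nodes of a clique. Symmetry does not protect links, however. If the attacker's labeling differs from the truth by an automorphism of the generator, then every released link, read with the attacker's labels, is a true relationship between the named people. We therefore ask for the matching up to an approximate automorphism, and we call this *structural matching*.

**Contribution.** We find the worst-case threshold for structural matching over a class of deterministic generators. The class is described by degree bounds $d\le D$, a bound $p$ on the overlap of two neighborhoods, and expansion of sets of logarithmic size. We assume that $d\to\infty$, arbitrarily slowly, and that $\log D=d^{o(1)}$. Our results are the following.

- For $p$ bounded away from 1, one attack succeeds on every generator in the class under the two conditions in the abstract (Theorem 4.1). In particular, if $D=d^{O(1)}$ and $p=d^{-\Omega(1)}$, then $s^2d\to\infty$ suffices.
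- With no bound on the overlap, $s^2d=\omega(\log D)$ suffices (Theorem 4.2).
- Erdős–Rényi graphs show that the constant 2 cannot be lowered and that $s^2d\to\infty$ cannot be dropped (Theorem 5.1). The expansion assumption cannot be dropped either (Proposition 5.1).

The usual proof for a random generator takes a union bound over $n!$ matchings, and it uses the randomness of the generator to rule out each wrong one. Here the generator has no randomness, and the samples may share far fewer than $n\log n$ edges. We instead study the *distribution of the attacker's answer*. An answer that collects many accidental common edges must have large entropy. We show that the overlap bound makes each unit of this entropy cost more than it gains.

Section 2 reviews related work, and Section 3 defines the model and the attack. Section 4 proves the main theorem. Section 5 examines its tightness and its assumptions, and Section 6 concludes.

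## 2. RELATED WORK

Earlier work falls into two categories: results for Erdős–Rényi generators, and results for more general ones.

In the first category, the generator is $G(n,p)$. The condition of [15] for perfect matching was sharpened by Cullina and Kiyavash [2] and by Wu, Xu and Yu [20]. Our benchmark is *almost exact* recovery, in which all but $o(n)$ nodes are identified. For $p=n^{-\Omega(1)}$, Cullina, Kiyavash, Mittal and Poor [3] showed that it is possible if and only if $nps^2\to\infty$. For $p=n^{-o(1)}$ bounded away from 1, the sharp threshold is $nps^2=2\log n/(\log(1/p)-1+p)$ [20]. Partial recovery [4] and efficient algorithms [10] have also been studied.

In the second category, Lyzinski and Sussman [9] and Rácz and Sridhar [16] treat inhomogeneous models with independent edges. The closest work is by Vassaux [19]. His criterion applies to any pair of graphs, but it is expressed through a *self-overlap* that is itself a maximum over all permutations. He bounds it when edges are conditionally independent and are observed with probability at most $n^{-1/2-\Omega(1)}$, and deduces that a diverging common degree suffices in that case. Huang et al. [6] determine thresholds up to constants for geometric graphs, under a different noise model. Ji et al. [7] give conditions for general models with seeds, and Miao et al. [11] relate de-anonymizability to symmetry. To our knowledge, the Erdős–Rényi thresholds for almost exact recovery have not previously been extended to a general class of deterministic generators.

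Several of our tools are borrowed. Lemma 4.2 is an entropy bound on selection bias, in the style of Russo and Zou [18]. Lemma 4.4 adapts the pinning lemma of Montanari [12] and of Raghavendra and Tan [17]. Counting maps along spanning trees is familiar from edge reconstruction [1], and cores are used for matching in [3]. Lemma 4.5 combines the ideas behind the Johnson bound [8] and dependent random choice [5].

## 3. PROBLEM DEFINITION AND MODEL

Let $G=(V,E)$ be a fixed graph with $n$ nodes, $m$ edges, degrees $d_v$ and neighborhoods $N(v)$. The graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ keep each edge of $G$ independently with probability $s$. The attacker sees $G_1$ and a randomly relabeled copy of $G_2$, and does not know $G$. We express his answer as a permutation of $V$, so that the identity $\pi_0$ is the correct one.

For a graph $H$, let $|H|$ be its number of edges, and let $e_H(X,Y)$ count the adjacent ordered pairs in $X\times Y$. Put $\operatorname{vol}(X)=e_G(X,V)$. Logarithms are natural. Asymptotic statements refer to a sequence of generators, and a.a.s. means with probability tending to 1. The constant $\varepsilon\in(0,1/2]$ is fixed.

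**Definition 3.1.** Let $d\to\infty$, $D\ge d$, $\log D=d^{o(1)}$ and $0<p\le1$. The generator is *$(d,D,p)$-admissible* if the following hold outside a set $B$ with $|B|=o(n)$ and $\operatorname{vol}(B)=o(m)$.

- **(A1) Degrees:** $d\le d_v\le D$ for all $v\notin B$.
- **(A2) Overlap:** $|N(u)\cap N(v)|\le p\,(d_u+d_v)/2$ for all distinct $u,v\notin B$.
- **(A3) Expansion:** $e_G(X,V\setminus X)\ge\varepsilon\operatorname{vol}(X)$ for all $X\subseteq V\setminus B$ with $|X|<\log n$.

Condition (A2) is vacuous for $p=1$, and (A3) is automatic for $d\ge2\log n$. The class allows skewed degrees, communities and constant clustering. It also contains highly symmetric graphs, such as hypercubes and line graphs of complete graphs.

**Definition 3.2.** A permutation $\pi$ is a *structural matching* if $\pi(e)\in E$ for all but $o(m)$ edges $e\in E$.

If $G$ is robustly asymmetric (cf. [14]), meaning that every such permutation fixes all but $o(n)$ nodes, then structural matching gives almost exact recovery.

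For an injection $\sigma$ from a subset of $V$ into $V$, define two graphs on its domain:
$$T(\sigma)=\{e\in E:\sigma(e)\in E\},\qquad K(\sigma)=\{e\in E_1:\sigma(e)\in E_2\}.$$
The attacker can compute $K(\sigma)$ but not $T(\sigma)$. For fixed $\sigma$, the graph $K(\sigma)$ keeps each edge of $T(\sigma)$ independently with probability $s^2$.

**The attack.** The attacker looks for a matching whose common edges are evenly spread and well connected. The *defect* of a permutation $\pi$ is the least $\delta\ge0$ for which $K=K(\pi)$ has the following two properties.

- **(C1)** For all $X,Y\subseteq V$, the number $e_K(X,Y)$ is within $\delta s|E_1|$ of both $s\,e_{G_1}(X,Y)$ and $s\,e_{G_2}(\pi X,\pi Y)$.
- **(C2)** For every subgraph $K'\subseteq K$, the components of $K'$ with fewer than $\log n$ nodes contain at most $|K\setminus K'|/\varepsilon+\delta s|E_1|$ edges in total.

The attack outputs a permutation $\hat\pi$ of minimum defect. It uses only the two observed graphs, $s$ and $\varepsilon$. As in [15], we do not consider its running time.

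## 4. CONDITIONS FOR STRUCTURAL MATCHING

Let $\varphi(x)=\log(1/x)-1+x$ for $0<x\le1$.

**THEOREM 4.1.** *Let $G$ be $(d,D,p)$-admissible with $p\le1-\varepsilon$. If*
$$s^2d\ \ge\ \frac{(2+\varepsilon)\log D}{\varphi(p)}\qquad\text{and}\qquad s^2d=\omega\!\left(\frac{\log D}{\log d}\right),\tag{1}$$
*then a.a.s. $\hat\pi$ is a structural matching. Moreover, a.a.s. $\hat\pi^{-1}(e)\in E$ for all but a vanishing fraction of the released edges $e\in E_2$.*

**THEOREM 4.2.** *The same conclusions hold if $G$ is $(d,D,1)$-admissible and $s^2d=\omega(\log D)$.*

**PROOF.** We prove both theorems together. Write $\lambda=s^2d$ and $\mu=s^2m$. Under either hypothesis, for large $n$,
$$\lambda\to\infty,\qquad n\le 3m/d=3\mu/\lambda,\qquad n\log D=o(\mu\log d).\tag{2}$$
Steps 1 and 2 reduce the problem to showing that most of the attacker's answer has entropy $o(\mu)$. Steps 3 to 5 prove that bound.

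### Step 1: The true matching passes the test

**LEMMA 4.1.** *A.a.s. $\pi_0$ has defect $o(1)$, and $e_{G_i}(X,Y)=s\,e_G(X,Y)+o(sm)$ uniformly over $X$, $Y$ and $i=1,2$.*

**PROOF OF LEMMA.** Suppose $H$ keeps each edge of $G$ independently with probability $r\ge s^2$. By Bernstein's inequality, $e_H(X,Y)$ deviates from its mean by more than $\delta rm$ with probability at most $2e^{-\Omega(\delta^2\mu)}$. There are $4^n=e^{o(\mu)}$ pairs $(X,Y)$. Applying this to $G_1$, $G_2$ and $K=K(\pi_0)$ proves (C1) and the second claim.

For (C2), consider a forest $F$ in $G-B$ whose trees have fewer than $\log n$ nodes each. Let $U$ be its node set, and let $Q$ be the set of edges of $G$ that leave one of its trees. By (A3), $|Q|\ge\varepsilon\operatorname{vol}(U)/2$.

In a rooted forest, each node is absent, is a root, or chooses a parent. So the expected number of forests contained in $K$ is at most
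$$\prod_v(2+s^2d_v)\le(2+2\mu/n)^n=e^{o(\mu)}.$$
The set $Q$ is disjoint from $F$. Given $F\subseteq K$, the event $|Q\cap K|<s^2|Q|-\delta\mu$ therefore has probability at most $e^{-\delta^2\mu/2}$. Hence a.a.s. every such $F\subseteq K$ satisfies
$$|Q\cap K|\ge\varepsilon s^2\operatorname{vol}(U)/2-o(\mu).$$

Given $K'\subseteq K$, take its components with fewer than $\log n$ nodes, delete $B$ from them, and let $F$ be a maximal spanning forest of the rest. Each edge of $Q\cap K$ lies in $K\setminus K'$ or touches $B$, and only $o(\mu)$ edges of $K$ touch $B$. The small components thus contain at most $s^2\operatorname{vol}(U)/2+o(\mu)\le|K\setminus K'|/\varepsilon+o(\mu)$ edges. □

Fix $\delta_n\to0$ that a.a.s. bounds the defect of $\pi_0$, and hence that of $\hat\pi$. Among all permutations of defect at most $\delta_n$, let $\pi$ be one that maximizes the sum of the two error fractions in Theorem 4.1. This is a function of $(G_1,G_2)$, and it suffices to prove the conclusions for $\pi$. On the event of Lemma 4.1, uniformly in $X$ and $Y$,
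$$e_{K(\pi)}(X,Y)=s^2e_G(X,Y)+o(\mu)=s^2e_G(\pi X,\pi Y)+o(\mu).\tag{3}$$
In particular, $|K(\pi)|=(1+o(1))\mu$ and $\operatorname{vol}(\pi X)=\operatorname{vol}(X)+o(m)$.

### Step 2: Low entropy is enough

Let $\mathsf H$ denote entropy. The randomness is that of the two samples, with $G$ fixed.

**LEMMA 4.2.** *Let $W$ be a function of $(G_1,G_2)$ that determines an injection $\sigma$ and weights $\theta_e\ge0$. Then*
$$\mathsf E\sum_{e\in K(\sigma)}\theta_e\ \le\ \mathsf H(W)+s^2\,\mathsf E\sum_{e\in T(\sigma)}(\exp\theta_e-1).$$

**PROOF OF LEMMA.** For each value $w$ of $W$, form $X_w=\sum_{K(\sigma)}\theta_e-s^2\sum_{T(\sigma)}(\exp\theta_e-1)$ using the injection and weights determined by $w$. By independence, $\mathsf E\exp X_w\le1$. If $P$ is the law of $W$, Jensen's inequality gives
$$\mathsf EX_W-\mathsf H(W)\le\log\mathsf E\big[P(W)\exp X_W\big]\le\log\sum_wP(w)\,\mathsf E\exp X_w\le0.\qquad\square$$

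**LEMMA 4.3.** *Suppose that a restriction $\sigma'$ of $\pi$, chosen as a function of the samples, has $\mathsf H(\sigma')=o(\mu)$ and $\mathsf E|K(\sigma')|\ge(1-o(1))\mu$. Then both conclusions of Theorem 4.1 hold for $\pi$.*

**PROOF OF LEMMA.** Lemma 4.2 with a constant weight $\theta$ gives $\mathsf E|T(\sigma')|\ge(\theta/(e^\theta-1)-o(1))m$. Since $\theta>0$ is arbitrary, the set $E'=E\setminus\sigma'(T(\sigma'))$ has expected size $o(m)$. This proves the first conclusion.

The proof of Lemma 4.2 applies equally to the rate-$s$ sample $E_2$. With unit weights it gives $\mathsf E|E'\cap E_2|\le\mathsf H(\sigma')+2s\,\mathsf E|E'|=o(sm)$, which proves the second. □

Let $\mathcal F$ be the family of injections $\sigma$, with domain and range in $V\setminus B$, for which every component of $T(\sigma)$ has at least $\log n$ nodes. Such a map is specified by a rooted spanning forest of $T(\sigma)$, the images of at most $n/\log n$ roots, and, for each other node, a neighbor of its parent's image. Hence
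$$|\mathcal F|\le(D+2)^n\,e^n\,D^n\le D^{3n}.\tag{4}$$

The *$r$-core* of a graph is what remains after repeatedly deleting nodes of degree less than $r$. For a fixed $\sigma\in\mathcal F$, at most $n\sqrt d\le3m/\sqrt d$ edges of $T(\sigma)$ lie outside its $\sqrt d$-core. The probability that at least $\delta\mu$ of them belong to $K(\sigma)$ is at most $(3e/(\delta\sqrt d))^{\delta\mu}$. By (2) and (4), a.a.s. only $o(\mu)$ of them do, simultaneously for all $\sigma\in\mathcal F$.

On this event and that of Lemma 4.1, we restrict $\pi$ in four stages.

1. Keep only the nodes $v$ with $v,\pi(v)\notin B$ and $d_v/2\le d_{\pi(v)}\le2d_v$.
2. Delete the components of $T$ with fewer than $\log n$ nodes.
3. Restrict to the $\sqrt d$-core of $T$.
4. Repeat stage 2.

Each stage removes $o(\mu)$ edges of $K$. In stage 1, the deleted nodes have volume $o(m)$, because $\pi$ preserves the volume of every set up to $o(m)$, and then (3) applies. In stages 2 and 4 we use (C2) and $K\subseteq T$. In stage 3 we use the previous paragraph.

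Call the result $\sigma$, and let $\sigma$ be empty if either event fails. Then
$$\sigma\in\mathcal F,\qquad\mathsf H(\sigma)\le3n\log D,\qquad\mathsf E|K(\sigma)|=(1+o(1))\mu.\tag{5}$$
By (3), the complement of the domain of $\sigma$ has expected volume $o(m)$.

If $\lambda=\omega(\log D)$, then $\mathsf H(\sigma)=o(\mu)$, and Lemma 4.3 proves Theorem 4.2.

From now on assume (1). Raising $p$ preserves admissibility, so we replace $p$ by the largest value at most $1-\varepsilon$ that satisfies (1). Then either $p=1-\varepsilon$ or $\varphi(p)=(2+\varepsilon)\log D/\lambda=o(\log d)$. In both cases,
$$p=d^{-o(1)},\qquad\varphi(p)=\Theta(1+\log(1/p)).\tag{6}$$

### Step 3: Making the images nearly independent

Let $Y_v=(\sigma(v),\sigma^{-1}(v))$, where either entry may be undefined.

**LEMMA 4.4.** *There is a function $Z$ of $\sigma$, with $\mathsf H(Z)=O(n)$, that has the following properties.*

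*(a) Given $Z$, each $\sigma(v)$ has at most $D^5$ possible values.*

*(b) For any functions $F_{uv}$ with values in $[0,1]$, consider $\sum\mathsf E\,F_{uv}(Z,Y_u,Y_v)$, summed over the adjacent ordered pairs of $G$. This sum changes by at most $md^{-1/6}$ if the conditional law of each $(Y_u,Y_v)$ given $Z$ is replaced by the product of its marginals.*

**PROOF OF LEMMA.** By a fixed rule, choose a maximal set of *centers* at pairwise distance at least 3 in $T(\sigma)$. The minimum degree of $T(\sigma)$ is at least $\sqrt d$, so there are at most $n/\sqrt d$ centers. Every node of $T(\sigma)$ is within distance 2 of a center. The centers of each component are therefore connected by hops of length at most 5.

Let $Z_0$ be the restriction of $\sigma$ to the centers. We encode it by a rooted forest of such hops, whose shape has $e^{O(n)}$ possibilities. Each of the at most $n/\log n$ roots, together with its image, has at most $n^2$ possibilities. Each other center, together with its image, has at most $(2D^5)^2$. Since $\log D=o(\sqrt d)$, we get $\mathsf H(Z_0)=O(n)$.

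Given $Z_0$, the value $\sigma(v)$ is specified by a center within distance 2 of $v$ in $G-B$, and by a node within distance 2 of that center's image. This leaves at most $4D^4+1\le D^5$ values. The same holds for $\sigma^{-1}(v)$, so $\mathsf H(Y_v\mid Z_0)\le10\log D$.

Let $R$ contain each node independently with probability $\rho$. Put $h_v(\rho)=\mathsf E_R\,\mathsf H(Y_v\mid Z_0,Y_{R\setminus v})$. Writing $\mathsf I$ for mutual information, we have
$$-h_v'(\rho)=\sum_{u\ne v}\mathsf E_R\,\mathsf I(Y_u;Y_v\mid Z_0,Y_{R\setminus\{u,v\}})\ \ge\ \sum_{u\ne v}\mathsf E_R\,\mathsf I(Y_u;Y_v\mid Z_0,Y_R).$$
Since $0\le h_v\le10\log D$, some $\rho\le d^{-1/2}$ has $-\sum_vh_v'(\rho)\le10n\sqrt d\log D$. By Markov's inequality, there is a fixed set $R$ with $|R|\le3n/\sqrt d$ and
$$\sum_{u\ne v}\mathsf I(Y_u;Y_v\mid Z_0,Y_R)\le30n\sqrt d\log D\le md^{-1/3}.$$
Take $Z=(Z_0,Y_R)$. Its entropy is $O(n)$, and (a) holds. Pinsker's inequality and Cauchy–Schwarz over the $2m$ ordered pairs give (b). □

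Let $A$ be the adjacency matrix of $G$, and put
$$M_{vw}=\mathsf P\{\sigma(v)=w\mid Z\}.$$
All row and column sums of $M$ are at most 1. If $M_{vw}>0$, then $v,w\notin B$ and their degrees are within a factor of 2.

### Step 4: Few nodes have a diffuse image

This step produces the sharp constant. Fix $\eta\in(0,1/3)$, and set $\tau=D^{-\eta/2}$, which is $o(p)$ by (6). Let
$$(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(0,\tfrac12,\tfrac23,1).$$
Given $Z$, divide the pairs $(v,w)$ with $M_{vw}>0$ into five classes.

- Class 0 consists of the pairs with $M_{vw}>p/\lambda$.
- Class 4 consists of the other pairs for which $M_{vw}\le D^{-1-\eta}$ or $(AMA)_{vw}<\tau\max(d_v,d_w)$.
- Every remaining pair goes to the least class $k\in\{1,2,3\}$ with $M_{vw}>D^{-\gamma_k-\eta}$.

Let $M^k$ be the part of $M$ in class $k$. Let $S_k$ be the set of nodes $v$ for which $(v,\sigma(v))$ is in class $k$, and put $m_k=\mathsf E\operatorname{vol}(S_k)$. We will show that $S_0$ carries almost all of the volume.

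**Class 4.** We have $\sum_{v,w}(AMA)_{vw}=\sum_{u,x}M_{ux}d_ud_x\le2mD$. Hence
$$\sum_{v,w}M^4_{vw}(AMA)_{vw}\le2mD^{-\eta}+4\tau m\le6\tau m.$$
By Lemma 4.4, the expected number of edges of $T(\sigma)$ touching $S_4$ is at most $7md^{-\eta/2}$. Apply Lemma 4.2 with weight $(\eta/2)\log d$ on these edges and zero elsewhere. By (2) and (5), the expected number of edges of $K(\sigma)$ touching $S_4$ is $o(\mu)$. Then (3) gives $m_4=o(m)$.

**An upper bound on the entropy.** Put $\Gamma=\sum_{k=1}^3\gamma_km_k$. Given $Z$, we describe $\sigma$ by the sets $S_k$, at cost $n\log6$, and then by the images. A node has at most $\lambda/p$ possible images in class 0, at most $D^{\gamma_k+\eta}$ in class $k\in\{1,2,3\}$, and at most $D^5$ in class 4. Also $|S_k|\le\operatorname{vol}(S_k)/d$, and $\mathsf H(Z)+n\log(6\lambda/p)=o(\mu\varphi(p))$ by (2) and (6). The first condition in (1) now gives
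$$\mathsf H(\sigma)\ \le\ \frac{s^2\varphi(p)}{2+\varepsilon}\,\big(\Gamma+2\eta m+o(m)\big).\tag{7}$$

**Edges between classes.** For functions of a pair $(u,x)$, let $\langle\cdot,\cdot\rangle_j$ be the inner product with weights $M^j_{ux}$. Define $f_v(u,x)=A_{vu}$ and $g_w(u,x)=A_{wx}$. For $0\le i,j\le3$, put
$$a^f_{ij}=\mathsf E\sum_{v,w}M^i_{vw}\|f_v\|_j^2,\qquad a^g_{ij}=\mathsf E\sum_{v,w}M^i_{vw}\|g_w\|_j^2,\qquad t_{ij}=\mathsf E\sum_{v,w}M^i_{vw}\langle f_v,g_w\rangle_j,$$
and let $a_{ij}=(a^f_{ij}+a^g_{ij})/2$. All of these are symmetric in $i$ and $j$.

By Lemma 4.4, the three displayed quantities are within $md^{-1/6}$ of the expectations of $e_G(S_i,S_j)$, $e_G(\sigma S_i,\sigma S_j)$ and $e_{T(\sigma)}(S_i,S_j)$, respectively. Together with (3) and $m_4=o(m)$, this gives
$$\mathsf E\,e_{K(\sigma)}(S_i,S_j)=s^2(a_{ij}+o(m)),\qquad\sum_{j=0}^3a_{ij}=m_i+o(m).\tag{8}$$
The next lemma converts the overlap assumption into bounds on $t_{ij}$.

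**LEMMA 4.5.** *There are numbers $q_{kj}\ge0$, for $1\le k\le3$ and $0\le j\le3$, such that*

*(a) $\sum_jq_{kj}\le p\,(m_k+o(m))$;*

*(b) $t_{kj}\le(q_{kj}+q_{jk})/2$ when $j\ge1$;*

*(c) $t_{kj}^2\le q_{kj}\,\big(a_{kj}+(k-1)q_{kj}\big)/k$.*

**PROOF OF LEMMA.** Fix $Z$ and $k$, and regard $M^k$ as a finite measure on pairs $(v,w)$. We extend it to a measure $\nu$ that also carries side information $z$. This information will contain $k$ possible preimages of $w$, and yet leave $w$ diffuse.

For $k=1$, take $z=v_1=v$. For $k\in\{2,3\}$, first add a *witness* $c=(u,x)$ by setting
$$\nu(v,w,c)=M^k_{vw}\,\frac{A_{vu}M_{ux}A_{xw}}{(AMA)_{vw}}.$$
Then set $v_1=v$, draw $v_2,\dots,v_k$ independently from $\nu(\,\cdot\mid w,c)$, and take $z=(c,v_1,\dots,v_k)$. Each pair $(v_l,w)$ has marginal $M^k$. We claim that
$$C:=\sum_{w,z}d_w\,\nu(w,z)\,\nu(w\mid z)=o(pm),\tag{9}$$
uniformly in $Z$. For $k=1$ we have $C\le\sum_v2d_v\,p/\lambda=4pm/\lambda$, as required.

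For $k\in\{2,3\}$, the entries of $M^k$ are at most $b=D^{-(k-1)/k-\eta}$. Since these pairs are not in class 4,
$$\nu(v,w,c)\le bM_{ux}/(\tau d_w).$$
Call $(w,c)$ *light* if $\nu(w,c)<\tau M_{ux}/d_w$. A witness for $w$ has $x\in N(w)$, and the column sums of $M$ are at most 1. So light pairs contribute at most $\tau\sum_wd_w=2\tau m$ to $C$.

For the other pairs, $\nu(v\mid w,c)\le b/\tau^2$, and hence
$$d_w\,\nu(w,z)\le M_{ux}\,b^k\tau^{1-2k}.$$
Every $v_l$ is a neighbor of $u$, so each witness occurs in at most $d_uD^{k-1}$ values of $z$. These pairs therefore contribute at most $2mD^{k-1}b^k\tau^{1-2k}=2\tau m$. This proves (9).

Define side information $z'$ symmetrically. It is $w$ for $k=1$. Otherwise it is $(c,w_1,\dots,w_k)$, where $w_1=w$ and the other $w_l$ are drawn independently from $\nu(\,\cdot\mid v,c)$. The mirror image of (9) holds by the same argument.

Write $\nu[\,\cdot\mid\cdot\,]$ for conditional averages under $\nu$. Write $\int$ for integration against $\nu$ followed by expectation over $Z$. Set
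$$q^g_{kj}=\int\big\|\nu[g_w\mid z]\big\|_j^2,\qquad q^f_{kj}=\int\big\|\nu[f_v\mid z']\big\|_j^2,\qquad q_{kj}=\frac{q^f_{kj}+q^g_{kj}}2.$$

*Part (a).* Expand the squared norm using two conditionally independent copies $w,w'$ given $z$. The column sums of $M$ are at most 1, so $\sum_j\langle g_w,g_{w'}\rangle_j\le|N(w)\cap N(w')|$. Use (A2) when $w\ne w'$, and (9) when $w=w'$. This gives
$$\sum_jq^g_{kj}\le p\,\mathsf E\operatorname{vol}(\sigma S_k)+o(pm)=p\,(m_k+o(m)).$$
The mirror argument gives the same bound for $q^f$.

*Part (b).* Let $r_v$ be the row sums of $M^k$, and let $r'_x$ be the column sums of $M^j$. Let $\alpha_{vx}$ be the average of $A_{wx}$ over $w$, weighted by row $v$ of $M^k$. Let $\beta_{vx}$ be the average of $A_{vu}$ over $u$, weighted by column $x$ of $M^j$. Then
$$t_{kj}=\mathsf E\sum_{v,x}r_vr'_x\alpha_{vx}\beta_{vx}\le\tfrac12\,\mathsf E\sum_{v,x}r_vr'_x(\alpha_{vx}^2+\beta_{vx}^2).$$
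The $\alpha^2$ sum equals $\int\|\nu[g_w\mid v]\|_j^2$. Since $z$ contains $v$, Jensen's inequality bounds it by $q^g_{kj}$. In the same way, the $\beta^2$ sum is at most $q^f_{jk}$. Averaging this bound with the corresponding bound for $t_{jk}=t_{kj}$ proves (b).

*Part (c).* Let $\bar f=(f_{v_1}+\dots+f_{v_k})/k$, which is a function of $z$. Then $t_{kj}=\int\langle\bar f,\nu[g_w\mid z]\rangle_j$. For $l\ne l'$, conditional independence and Jensen's inequality give
$$\int\langle f_{v_l},f_{v_{l'}}\rangle_j=\int\big\|\nu[f_v\mid w,c]\big\|_j^2\le q^f_{kj},$$
because $z'$ contains $(w,c)$. By Cauchy–Schwarz,
$$t_{kj}^2\le q^g_{kj}\,\big(a^f_{kj}+(k-1)q^f_{kj}\big)/k.$$
Multiply this by its mirror image, and apply the arithmetic–geometric mean inequality to each of the two pairs of corresponding factors. This proves (c). □

For $a,t>0$, define
$$\Phi(a,t)=\sup_{\theta\ge0}\{\theta a-(e^\theta-1)t\},\qquad\Lambda(a,t)=a\log(1/p)-(1/p-1)\,t.$$
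Then $\Lambda\le\Phi$, and $\Phi$ is nonincreasing in $t$. Explicitly, $\Phi(a,t)=a\varphi(t/a)$ for $t\le a$, and $\Phi(a,t)=0$ otherwise.

**LEMMA 4.6.** *Let $k\in\{1,2,3\}$ and $a,q,t>0$. If $t^2\le q(a+(k-1)q)/k$, then $\gamma_k\Phi(a,q)\le2\Phi(a,t)$.*

**PROOF OF LEMMA.** We may assume that $a=1$ and $q<1$. Put $r=(1+(k-1)q)/k$, so that $t\le\sqrt{qr}<1$. We have the identity
$$2\varphi(\sqrt{qr})=\varphi(q)+\varphi(r)-(\sqrt r-\sqrt q)^2.$$
It therefore suffices to show that $(\sqrt r-\sqrt q)^2\le(1-\gamma_k)\varphi(q)+\varphi(r)$.

The standard bound $\log(1/x)\ge2(1-x)/(1+x)$ on $(0,1]$ gives $\varphi(x)\ge(1-x)^2/(1+x)$. Consequently,
$$\varphi(q)=2\varphi(\sqrt q)+(1-\sqrt q)^2\ge2(1-\sqrt q)^2.$$
This settles $k=1$, where $r=1$.

For $k=2$, we have $1-\sqrt r\ge(1-r)/2\ge(1-\sqrt q)/4$. Hence $(\sqrt r-\sqrt q)^2\le\frac9{16}(1-\sqrt q)^2\le\varphi(q)/3$.

For $k=3$, we have $r-q=(1-r)/2$ and $r\ge1/3$. Hence
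$$(\sqrt r-\sqrt q)^2\le\frac{(1-r)^2}{4r}\le\frac{(1-r)^2}{1+r}\le\varphi(r).\qquad\square$$

**A lower bound on the entropy.** Choose $\kappa\to0$ so slowly that $\kappa m$ bounds the first error term in (8) and $\kappa p\ge d^{-1/6}$. This is possible by (6). Add $\kappa pm$ to every $a_{ij}$, $t_{ij}$ and $q_{ij}$, and keep the same names.

Lemma 4.5 and (8) remain valid after this change. For part (c), note that $t^2\le qr$ implies $(t+y)^2\le(q+y)(r+y)$ for $y\ge0$. We now also have $\mathsf E\,e_{T(\sigma)}(S_i,S_j)\le t_{ij}$.

Apply Lemma 4.2 with $W=\sigma$. Give the edges between $S_i$ and $S_j$ the weight $\max\{0,\log(a_{ij}/t_{ij})\}$, and give weight zero to edges touching $S_4$. The weights are at most $\log(3/(\kappa p))$, and $\kappa\log(3/(\kappa p))=o(\varphi(p))$. Therefore
$$\mathsf H(\sigma)\ \ge\ \frac{s^2}2\sum_{i,j=0}^3\Phi(a_{ij},t_{ij})-o(\mu\varphi(p)).\tag{10}$$

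Fix $i\le j$, and write $a=a_{ij}$ and $t=t_{ij}$. We claim that
$$\gamma_i\Lambda(a,q_{ij})+\gamma_j\Lambda(a,q_{ji})\le2\Phi(a,t),\tag{11}$$
where terms with coefficient $\gamma_0$ are omitted. For $i=0$, this follows from Lemmas 4.5(c) and 4.6. For $i\ge1$, the left side equals
$$2\gamma_i\,\Lambda\!\Big(a,\frac{q_{ij}+q_{ji}}2\Big)+(\gamma_j-\gamma_i)\,\Lambda(a,q_{ji}).$$
Bound the first term using Lemma 4.5(b), and the second using Lemmas 4.5(c) and 4.6. The result is at most $2\Phi(a,t)\,(\gamma_i+1-\gamma_i/\gamma_j)$. Since $\gamma_j\le1$, this proves (11).

Summing (11), and using (8) and Lemma 4.5(a), we get
$$\sum_{i,j}\Phi(a_{ij},t_{ij})\ \ge\ \sum_{k=1}^3\gamma_k\big(m_k\log(1/p)-(1-p)m_k\big)-o(m\varphi(p))=\varphi(p)\,(\Gamma-o(m)).$$
Thus (10) becomes
$$\mathsf H(\sigma)\ \ge\ \frac{s^2\varphi(p)}2\,(\Gamma-o(m)).\tag{12}$$

Comparing (7) with (12) gives $\Gamma\le4\eta m/\varepsilon+o(m)$. Hence $m_1+m_2+m_3\le8\eta m/\varepsilon+o(m)$. The set $S_0$ does not depend on $\eta$, and $\eta$ can be arbitrarily small. We conclude that
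$$\mathsf E\operatorname{vol}(V\setminus S_0)=o(m).\tag{13}$$

### Step 5: The remaining entropy is negligible

A node in $S_0$ may still have $\lambda/p$ possible images, which is too many when $\lambda$ grows slowly. We finish with an inequality that bounds the entropy in terms of itself.

Let $U$ be the node set of the $\sqrt\lambda$-core of the graph that $K(\sigma)$ induces on $S_0$. Let $\sigma'$ be the restriction of $\sigma$ to $U$. Taking the core removes at most $n\sqrt\lambda=o(\mu)$ edges. So (3) and (13) give $\mathsf E|K(\sigma')|\ge(1-o(1))\mu$.

For $v$ in the domain of $\sigma$, put
$$\ell_v=-\log\max(M_{v\sigma(v)},p),\qquad h=\mathsf E\sum_{v\in U}\ell_v.$$
For $v\in S_0$ we have $-\log M_{v\sigma(v)}\le\ell_v+\log\lambda$. Given $Z$, the numbers $2^{-n}\prod_{v\in U}M_{v\sigma'(v)}$ sum to at most 1 over all partial maps $\sigma'$. Gibbs' inequality therefore gives
$$\mathsf H(Z,\sigma')\le\mathsf H(Z)+n\log(2\lambda)+h=h+o(\mu).\tag{14}$$

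Let $M'_{vw}=M_{vw}\max(M_{vw},p)^{-1/2}$. Then $(M'_{vw})^2\le M_{vw}$ and $M'_{vw}\le M_{vw}/\sqrt p$. By (A2), the Frobenius norm satisfies
$$\|M'A\|_F^2\le\sum_{v,w}M_{vw}d_w+\sum_v\sum_{w\ne w'}M_{vw}M_{vw'}\frac{d_w+d_{w'}}2\le4m.$$
The entries of $AM$ lie in $[0,1]$ and sum to at most $2m$, so $\|AM\|_F^2\le2m$.

Give each edge $uv$ the weight $\theta_{uv}=(\ell_u+\ell_v)/4$. Then $\exp\theta_{uv}\le(e^{\ell_u/2}+e^{\ell_v/2})/2$, and each $e^{\ell_v/2}$ is at most $p^{-1/2}$. By Lemma 4.4, Cauchy–Schwarz and (6),
$$\mathsf E\sum_{e\in T(\sigma')}\exp\theta_e\le\tfrac12\,\mathsf E\langle M'A,AM\rangle+p^{-1/2}md^{-1/6}\le2m.$$

Every node of $U$ has degree at least $\sqrt\lambda$ in $K(\sigma')$. Lemma 4.2 with $W=(Z,\sigma')$, together with (14), now yields
$$\frac{\sqrt\lambda}4\,h\le h+2\mu+o(\mu).$$
Since $\lambda\to\infty$, we obtain $h=o(\mu)$. By (14), $\mathsf H(\sigma')=o(\mu)$, and Lemma 4.3 completes the proof. □

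## 5. TIGHTNESS AND THE ROLE OF THE ASSUMPTIONS

We first relate structural matching to the identification of individual nodes, for generators with independent edges.

**COROLLARY 5.1.** *Let $G$ have independent edges, each of probability at most $p\le1-\varepsilon$, and expected degrees in $[d,D]$. Suppose that $pd=\omega(\log n)$ and $\log D=d^{o(1)}$. Then a.a.s. $G$ is admissible with parameters $(1+o(1))$ times $d$, $D$ and $p$, and every structural matching fixes all nodes outside a set of volume $o(m)$. In particular, under (1), the attack (run with $\varepsilon/2$) a.a.s. identifies all nodes outside such a set.*

**PROOF.** The expected number of common neighbors of two nodes is at most $p$ times the smaller of their expected degrees. Chernoff bounds give (A1) and (A2) with $B=\emptyset$, and (A3) is automatic.

Let $\bar m=\mathsf Em$, which is $\omega(n\log n)$. Fix $\delta>0$ and a permutation $\pi$ whose moved nodes have expected volume at least $\delta\bar m$. The node pairs $e$ with $\pi(e)\ne e$ have total edge probability at least $(\delta\bar m-n)/2$.

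Color these pairs with three colors so that $e$ and $\pi(e)$ always differ, and take the color class of largest total probability. Within this class, the events $\{e\in E,\ \pi(e)\notin E\}$ are independent, and their probabilities sum to $\Omega(\bar m)$. So $\pi$ destroys $\Omega(\bar m)$ edges, except with probability $e^{-\Omega(\bar m)}$. A union bound over the $n!$ permutations proves the second claim. The last claim follows from Theorem 4.1. □

Next we show that Erdős–Rényi graphs attain the worst case. The first part holds for a wide range of network sizes.

**THEOREM 5.1.** *(a) Let $d\to\infty$, $p\le1-\varepsilon$ and $p=d^{-o(1)}$. Let $N=d/p$ be an integer that divides $n$, and suppose that $\log n=o(pd)$. Let $G$ be the disjoint union of $n/N$ independent copies of $G(N,p)$. If*
$$s^2d\le(2-\varepsilon)\log d/\varphi(p),$$
*then no attack finds a structural matching a.a.s.*

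*(b) The same holds for $G=G(n,n^{-1/3})$, with $d=n^{2/3}$, whenever $s^2d=O(1)$.*

**PROOF.** In both cases Corollary 5.1 shows that $G$ is a.a.s. admissible and nearly regular, and that structural matching implies almost exact recovery.

For (a), reveal the blocks and their correspondence to the attacker. What remains is a collection of independent matching problems with generator $G(N,p)$. Theorem 2 of [20] applies when $p=N^{-o(1)}$ is bounded away from 1 and $Nps^2\le(2-\varepsilon)\log N/\varphi(p)$. It states that every estimator a.a.s. identifies a vanishing fraction of the nodes. Since $N\ge d$, it applies to each block, and so the expected number of identified nodes is $o(n)$.

For (b), almost exact recovery with generator $G(n,p)$ and $p=n^{-\Omega(1)}$ requires $nps^2\to\infty$ [3]. □

By averaging over $G$, every attack also fails on some deterministic admissible generators with these parameters. Thus, for nearly regular generators in the range of part (a), the worst-case threshold is
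$$s^2d=(2+o(1))\,\frac{\log d}{\varphi(p)}.$$

Finally, the expansion assumption cannot simply be omitted.

**PROPOSITION 5.1.** *There are random generators that a.a.s. satisfy (A1), (A2) and (1), and on which no attack finds a structural matching a.a.s.*

**PROOF.** Let $N\to\infty$ and $s=1/2$, and let $G$ consist of $2^{N^2}$ independent copies of $G(N,1/2)$. Take $d=N/3$, $D=N$, $p=0.6$ and $\varepsilon=0.4$. Put the blocks that violate (A1) or (A2) into $B$. They form a vanishing fraction of all blocks, and (1) holds.

The blocks of $G_2$ fall into at most $2^{N^2/2}$ isomorphism types. So all but $o(n)$ nodes lie in automorphism orbits of $G_2$ whose size tends to infinity. Even given $G_1$ and $G_2$, the hidden relabeling is uniform on a coset of this automorphism group. Any attack $\pi$ therefore fixes only $o(n)$ nodes in expectation.

Now condition on the samples and on $\pi$. A fraction $3/8+o(1)$ of the within-block pairs lies in $E_1\cup E_2$. Each other within-block pair is an edge of $G$ independently with probability $1/5$. Hence at least a fraction $1/4-o(1)$ of the within-block pairs $e$ have $\pi(e)\ne e$, with both $e$ and $\pi(e)$ outside $E_1\cup E_2$. Each such pair satisfies $e\in E$ and $\pi(e)\notin E$ with probability at least $4/25$. So $\pi$ destroys $\Omega(m)$ edges in expectation. □

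## 6. DISCUSSION AND CONCLUSION

We proved a sharp form of the conjecture of Pedarsani and Grossglauser that random generators are the hardest to de-anonymize. Among nearly regular admissible generators with given degree and overlap, the condition that suffices for an Erdős–Rényi graph suffices for all. The conclusion is a matching up to approximate automorphism. It turns almost every released link into a true link between named users, and it identifies almost all users when the generator is robustly asymmetric.

For a data holder, the lesson is that population size gives no protection against this kind of disclosure, as long as sets of logarithmic size expand. If the degrees are polynomially related and the overlap is polynomially small, a sampled release discloses its links as soon as $s^2d$ diverges, however large the network is.

Our results have limits. They concern diverging degrees, independent sampling at a known rate, and an attack by exhaustive search. They do not address perfect matching. The threshold is a worst case over a class, and a particular generator may be much easier to attack. Natural next questions are whether a similar extremal principle holds for partial recovery at bounded $s^2d$, and whether the simpler error function of [15] attains the threshold (1).
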